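# Reward Maximization Forces Q-Learning in Transformers with Continuous Latent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that carries a few continuous latent tokens can be wired to run $Q$-learning, and can be trained to imitate it. We ask whether reward alone forces this algorithm. We study entropy-regularized MDPs with $S$ states and $A$ actions, and a class of agents that contains every smooth pre-norm transformer whose additive latent context grows linearly. If such an agent has regret within a factor $B$ of the optimum, a linear probe of its latent writes asymptotically explains at least a $1/B$ fraction of the variance of a weighted temporal-difference error. If its normalized latent converges, any logarithmic regret bound makes the probe exact. The latent then needs at least $SA-1$ dimensions, and below $2S(A-1)$ dimensions it must determine the optimal $Q$-table up to a constant. Finally, $2SA$ dimensions suffice to come within any factor $1+\eta$ of the optimal regret, whereas attaining the optimal constant requires a partial model of the dynamics and more than $S^2(A-1)$ dimensions. The results hold however the weights were obtained.

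## 1 Introduction

Sequence models trained on many reinforcement-learning tasks can solve new tasks with their weights frozen (Duan et al., 2016). Their forward pass must therefore contain a learning algorithm, and one would like to know which.

Anand, Ateyeh, Cao and Dabagia (2026) study transformers whose only memory is a small set of continuous tokens, to which the output of each step is added. They construct weights that run tabular $Q$-learning, and they find a decodable $Q$-table in models trained to imitate a $Q$-learner. They leave open the case without a teacher: *does $Q$-learning emerge when the objective is reward?*

There are reasons to expect that it does not. The optimal policy says nothing about state values, since reward shaping changes the values and preserves the policy (Ng et al., 1999). Monte Carlo policy gradient stores no values, and a model-based learner computes no temporal-difference (TD) errors.

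Our starting point is a measurement in the appendix of Anand et al. Their trained latent $c_t$ grows roughly linearly in norm, and the network reads it only through LayerNorm. The effective state is therefore $c_t/t$, which moves by $O(1/t)$ per step. Such a state cannot hold one action until its consequences arrive. Each transition must be credited when it is written, and doing so accurately requires values.

### 1.1 Contributions

- We show that low regret forces the latent writes to contain TD errors. The $R^2$ of a linear probe is asymptotically at least the ratio of the optimal regret to the agent's regret (Theorem 3.1).
- We show that a latent of width $d$ with such writes determines all but at most $d/(S(A-1))$ coordinates of the value function (Theorem 4.1). Every narrow, convergent agent with logarithmic regret stores the $Q$-table (Theorem 4.2).
- We separate model-free from model-based learning. Width $2SA$ approaches the optimal regret constant, but attaining it takes width $\Theta(S^2A)$ for a fixed reward set (Theorems 5.1 and 5.2).

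## 2 Preliminaries

**Basic notations.** Let $S,A\ge2$, $m=SA$ and $p=S(A-1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Value functions and $Q$-tables are compared modulo additive constants. Time averages are logarithmic:
$$\langle a_t\rangle_T=\frac1{\log T}\sum_{t\le T}\frac{a_t}{t}.$$

**Environments.** Rewards lie in a finite set $\mathcal R\subset\mathbb R$ with $|\mathcal R|\ge2$. A transition is a tuple $x=(s,a,r,s')$, and an MDP is a table $\theta(r,s'\mid s,a)$. The MDP is drawn once from a prior, and the agent follows one trajectory from a fixed state. The prior has a $C^1$ density $\varpi$ with $\mathbb E|\nabla\log\varpi|^2<\infty$. Its support $\Theta$ is a compact set of tables with positive entries. Expectations include the prior.

Fix $\gamma\in(0,1]$. The soft Bellman equation is
$$Q^*(s,a)+g=\mathbb E_\theta[r+\gamma V^*(s')\mid s,a],\qquad V^*(s)=\log\sum_a e^{Q^*(s,a)},\tag{1}$$
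where $g$ is a scalar. The optimal policy $\pi^*$ has log-probabilities $G^*=Q^*-V^*$.

**Regret.** An agent that draws $a_t\sim\pi_t(\cdot\mid s_t)$ has regret
$$\mathrm{Reg}_T=\sum_{t\le T}\mathbb E\,\mathrm{KL}\big(\pi_t(\cdot\mid s_t)\,\|\,\pi^*(\cdot\mid s_t)\big).$$
For $\gamma=1$, telescoping (1) gives
$$\mathbb E\sum_{t\le T}\big(r_t-\log\pi_t(a_t\mid s_t)\big)=T\,\mathbb Eg-\mathrm{Reg}_T+O(1).$$
So minimizing regret amounts to maximizing total reward with an entropy bonus. For $\gamma<1$, regret is the usual sum of discounted action gaps. The bonus suits this architecture, because a fixed transformer has bounded logits and cannot approach a deterministic policy.

**Latent context as stochastic approximation.** The transformer computes action logits from $(c_t,s_t)$. It then performs the write $c_{t+1}=c_t+\mathbf W_{\rm ctx}\mathsf{TF}(c_t,x_t)$, possibly into a slot selected by $x_t$. We work with the following larger class.

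**Definition 2.1.** An *agent of width $d$* assigns to each history $(x_1,\dots,x_{t-1})$ a state $z_t\in\mathbb R^d$ and a policy $\pi_t$. It is *$L$-regular* if $|z_t|\le L$, $|\log\pi_t|\le L$ and
$$z_{t+1}=z_t+\frac{F(z_t,x_t)+e_t}{t+1},\qquad \log\pi_t=G(z_t)+e_t',\qquad \|e_t\|_4+\|e'_t\|_4\le \frac Lt .$$
Here $e^{G(z)}$ is a policy for every $z$. The maps $F,G$ are $C^2$ in $z$, and they and their first two derivatives are bounded by $L$. At horizon $T$ we require these conditions only for $t\le T$.

**Proposition 2.2.** *Take a pre-norm transformer of any depth with $C^2$ activations and fixed weights, whose outputs are read at non-latent positions. Suppose that for some $\beta>0$, every centered latent token has norm at least $\beta t$ with probability $1-O(t^{-4})$. Then it is a regular agent with $z_t=c_t/t$, and its write is $z_t+F(z_t,x_t)+e_t$.*

The width counts only the coordinates that persist between steps. The network itself may be arbitrarily large.

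## 3 Recovering Temporal-Difference Errors

### 3.1 Problem Formulation

**The target.** The TD error is $\delta(x)=r+\gamma V^*(s')-Q^*(s,a)-g$. At its fixed point, $Q$-learning adds a multiple of $\delta(x)\mathbf e_{s,a}$ to its table. We isolate the part of this increment that matters for the policy. Define two subspaces of $\mathbb R^m$:
$$\mathcal C=\Big\{b:\ \sum_a\pi^*(a\mid s)\,b(s,a)=0\ \text{ for all } s\Big\},$$
$$\mathcal Z=\big\{(s,a)\mapsto U(s)-\gamma\,\mathbb E_\theta[U(s')\mid s,a]+c:\ U\in\mathbb R^S,\ c\in\mathbb R\big\}.$$
They are complementary (Lemma B.1). Let $N$ be the projection onto $\mathcal C$ along $\mathcal Z$. Thus $Nb$ is the advantage function of $\pi^*$ under the reward table $b$.

Let $\mu$ and $\nu$ be the stationary laws of $(s,a)$ and of $x$ under $\pi^*$. The *weighted TD error* is
$$\psi(x)=\delta(x)\,\frac{N\mathbf e_{s,a}}{\mu(s,a)}\in\mathbb R^m .$$
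It is $\delta(x)$ times a nonzero vector that depends only on the visited pair. Put
$$|v|_\mu^2=\sum_{s,a}\mu(s,a)v(s,a)^2,\qquad \|\varphi\|_\theta^2=\mathbb E_{x\sim\nu}|\varphi(x)|_\mu^2,\qquad \kappa=\tfrac12\mathbb E\|\psi\|_\theta^2 .$$
The optimal regret will turn out to be $(\kappa+o(1))\log T$.

**The probe.** We regress $\psi$ on the write, with intercepts for the pair and for the next state:
$$\mathcal E(z,\theta)=\min_{\Lambda,b,u}\big\|\psi(x)-\Lambda F(z,x)-b(s,a)-u(s')\big\|_\theta^2,\qquad R^2_T=1-\frac{\langle\mathbb E\,\mathcal E(z_t,\theta)\rangle_T}{2\kappa}.$$
Some intercepts are unavoidable, since an agent can add a telescoping term $u(s')-u(s)$ to its writes at no cost. They involve neither the reward nor any interaction between $(s,a)$ and $s'$.

### 3.2 Regret Controls the Probe

**Theorem 3.1 (TD errors are forced).** *Fix $d,L$ and $B>0$. For each $T$ in an infinite set, take an $L$-regular agent of width $d$ with $\mathrm{Reg}_T\le B\kappa\log T$.*

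1. *We have $R_T^2\ge 1/B-o(1)$. In particular, $B\ge1$.*
2. *Suppose also that the latents settle, meaning that $\langle\max_{t/M\le j\le t}\mathbb E|z_j-z_t|\rangle_T\to0$ for every $M>1$. Then $R_T^2\to1$, whatever the value of $B$.*

The agents may be trained separately for each horizon. Part 1 assumes nothing about convergence or stability of the latent.

**Proof sketch.** Between times $t/M$ and $t$ the step sizes sum to about $\log M$, so the dynamics can be linearized. Over this block, the fluctuation of the policy is a sum of linear functions of the individual writes. On the other hand, an accurate policy must respond correctly to small changes of the MDP. This fixes the covariance of its fluctuation with $\sum_j\psi(x_j)$, and comparing the two sums term by term gives part 1. For part 2 we perturb the MDP along the residual of the probe, which a settled latent cannot detect. See Appendix C.

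## 4 Recovering the $Q$-Table

The probe may depend on the MDP. So Theorem 3.1 does not yet say that the agent knows $V^*$: a wide latent can record the whole transition and leave the work to the probe. The next theorem shows that each value coordinate left to the probe costs $p$ latent dimensions.

**Theorem 4.1 (Width against values).** *Let $k=\lfloor d/p\rfloor$. For each $z$ there is a possibly empty affine space $\mathcal V(z)$ of value functions modulo constants, of dimension at most $k-1$ and determined by the table $F(z,\cdot)$, such that*
$$\min\{1,\ \mathrm{dist}(V^*,\mathcal V(z))^2\}\le C_0\,\mathcal E(z,\theta)\qquad\text{for all }\theta\in\Theta .$$
*The constant $C_0$ does not depend on the agent, on $d$ or on $L$.*

For an agent within a factor $1+\eta$ of optimal, the time average of the expected left side at $z_t$ is therefore $O(\eta)+o(1)$. For a convergent agent the conclusion is exact.

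**Theorem 4.2 ($Q$-learning is forced).** *Let a regular agent have $\mathrm{Reg}_T=O(\log T)$, and let $z_t$ converge in probability to a possibly random limit $z_\infty$. Then:*

1. *Almost surely $\mathcal E(z_\infty,\theta)=0$. Up to intercepts, a linear image of the write equals the weighted TD error on every transition.*
2. *If $d<2S(A-1)$, there is a map $\widehat Q$, determined by $F$ and $G$, with $\widehat Q(z_\infty)=Q^*$ almost surely.*
3. *The width satisfies $d\ge SA-1$.*

**Proof sketch.** View a function of $x$ as a matrix with rows $(s,a)$ and columns $(r,s')$. Modulo intercepts, the coordinates of $\psi$ span $p$ dimensions of rank-one matrices, all with right factor $r+\gamma V^*(s')$. Linearly independent right factors give independent spaces. A write with $d$ coordinates can thus serve at most $k$ independent right factors. See Appendix D.

## 5 Model-Free and Model-Based Latent Contexts

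**Theorem 5.1 (Exact optimality forces a model).** *Let a regular agent have $\mathrm{Reg}_T=(\kappa+o(1))\log T$. Then there is a map $\widehat N$ with $\langle\mathbb E|\widehat N(z_t)-N|^2\rangle_T\to0$. Moreover, $d>S^2(A-1)$.*

The matrix $N$ gives the advantages of $\pi^*$ under *every* reward table. It is a form of the successor representation (Dayan, 1993), and the agent must hold it although it only ever faces one reward.

**Theorem 5.2 (Matching agents).** *There are regular agents with the following guarantees.*

1. *Soft $Q$-learning has width $SA$, a convergent state and regret $O(\log T)$.*
2. *For each $\eta>0$, averaged soft $Q$-learning has width $2SA$ and regret at most $(1+\eta)\kappa\log T$ for large $T$.*
3. *A learner that counts transitions has width $S^2A|\mathcal R|$ and regret $(\kappa+o(1))\log T$.*

*At each large horizon $T$, the regret bounds in parts 1 and 2 are also attained by one-layer pre-norm transformers with one extra latent coordinate. These are $L$-regular with $L$ independent of $T$.*

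**Discussion 5.3 (Reward maximizers).** Fix $\eta>0$, a width $d>2SA$ and a large $L$. Consider any transformer that minimizes regret at horizon $T$ among the $L$-regular ones of this width. By Theorems 5.2 and 3.1, it has $R_T^2\ge1/(1+\eta)-o(1)$. If $d=O(SA)$, Theorem 4.1 shows that its latent also determines all but $O(1)$ of the $S$ coordinates of $V^*$, with average squared error $O(\eta)+o(1)$.

## 6 Conclusion

An additive latent read through LayerNorm restricts which learning algorithms can earn high reward. Low regret forces TD errors into the writes, and limited width forces the value function into the state. The last fraction of the regret can be removed only by storing information about the dynamics. These conclusions can be tested by probing reward-trained models.

## References

- E. Anand, A. Ateyeh, X. Cao, M. Dabagia. Continuous latent contexts enable efficient online learning in transformers. arXiv:2605.09867, 2026.
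- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- V. Borkar, K. Soumyanath. An analog scheme for fixed point computation, I. *IEEE Trans. Circuits Syst. I*, 1997.
- P. Dayan. Improving generalization for temporal difference learning: the successor representation. *Neural Computation*, 1993.
- A. Devraj, S. Meyn. Q-learning with uniformly bounded variance. *IEEE Trans. Autom. Control*, 2022.
- Y. Duan et al. RL²: fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779, 2016.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
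- X. Li, W. Yang, J. Liang, Z. Zhang, M. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. AISTATS, 2023.
- Y. Mo, Y. Zhao, F. Kong. From policy evaluation to off-policy control: provable emergence of in-context Q-learning. arXiv:2610.18057, 2026.
- A. Nayebi. What capable agents must know. arXiv:2603.02491, 2026.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- J. Richens, D. Abel, A. Bellot, T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.
- T. Ueno, S. Maeda, M. Kawanabe, S. Ishii. Generalized TD learning. *JMLR*, 2011.
- J. Wang, E. Blaser, H. Daneshmand, S. Zhang. Transformers can learn temporal difference methods for in-context reinforcement learning. ICLR, 2025.
- K. Yamin et al. What must generalist agents remember? arXiv:2606.18746, 2026.
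- Y. Zhao et al. Provable transformer context compression for in-context reinforcement learning. arXiv:2610.20004, 2026.

## Limitations and Future Work

We describe all low-regret weights, but do not prove that gradient descent finds them. The results are asymptotic in $T$ for fixed $S$, $A$, $d$ and $L$. They use entropy regularization, smoothness and transitions of full support. Agents with a register that changes by order one per step, such as an eligibility trace, fall outside Definition 2.1. Finally, the theorems identify the state and the learning signal of $Q$-learning. They do not fix its gain matrix, so they also admit preconditioned and actor-critic forms of the update.

**Outline of the Appendix**

- Appendix A: related work.
- Appendix B: building blocks and Proposition 2.2.
- Appendices C, D and E: proofs for Sections 3, 4 and 5.

## A Related Works

**In-context reinforcement learning.** The architecture and the question come from Anand et al. (2026). Wang et al. (2025) show that transformers can implement TD methods, and study how these arise under policy-evaluation pretraining. Mo et al. (2026) study the emergence of in-context $Q$-learning with linear function approximation. Zhao et al. (2026) bound the memory needed to reproduce prescribed TD iterates. Here neither the algorithm nor a value target is prescribed.

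**Necessity of internal structure.** Richens et al. (2025) and Nayebi (2026) recover world models from agents that succeed on rich families of goals. Yamin et al. (2026) ask what memory must encode for an agent to succeed across environments. Our agent has one goal per environment, and its limiting behavior determines neither $V^*$ nor $N$. These objects are forced by the speed of learning. We know of no earlier theorem that derives a TD update from regret.

**Efficient estimation.** Ueno et al. (2011) characterize martingale estimating functions for policy evaluation as weighted TD errors. Li et al. (2023) identify the efficient influence function of $Q^*$ and show that averaged $Q$-learning attains it with a generative model, including under entropy regularization. These are the closest statistical results, and both take the value function as the quantity to be estimated.

**Techniques.** Lemma B.2 uses the Poisson-equation method of Benveniste et al. (1990). Lemma B.4 is the identity behind the van Trees inequality (Gill and Levit, 1995). Lemma D.1 was suggested by the theory of matrix spaces of bounded rank (Flanders, 1962) and uses the classical maximal-volume argument. Theorem 5.2 adapts averaging (Polyak and Juditsky, 1992), relative $Q$-learning (Devraj and Meyn, 2022) and $\ell_n$ Lyapunov functions (Borkar and Soumyanath, 1997).

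## B Notation and Building Blocks

Let $\varepsilon>0$ be a lower bound for all entries of $\theta$ on a neighborhood of $\Theta$. Let $\mathcal F_j=\sigma(\theta,x_1,\dots,x_{j-1})$. We write $O_r(a)$ for a random variable with $L^r$ norm $O(a)$. Let $\mathrm{KL}_t$ be the divergence at step $t$, and set
$$\rho_t=t\,\mathbb E\,\mathrm{KL}_t,\qquad X_t=\sqrt t\,\big(G(z_t)-G^*\big),\qquad \Psi_t=\frac1{\sqrt t}\sum_{j<t}\psi(x_j).$$
Then $\langle\rho_t\rangle_T=\mathrm{Reg}_T/\log T$.

A function $h(x)$ is *tangent* if $\mathbb E_\theta[h\mid s,a]=0$ for all $(s,a)$. It represents the perturbation $\dot\theta=\theta h$. The coordinates of $\psi$ are tangent, so $\|\Psi_t\|_4=O(1)$.

For fixed $M>1$, put $t_0=\lceil t/M\rceil$ and $\ell=\lceil\varepsilon^{-1}\log t\rceil$. Unless stated otherwise, constants may depend on the environment class, the prior, $d$, $L$ and $M$.

### B.1 The Optimal Policy as a Function of the MDP

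**Lemma B.1.**

1. *Equation (1) determines $Q^*$ modulo constants, smoothly in $\theta$.*
2. *We have $\mathbb R^m=\mathcal C\oplus\mathcal Z$. The matrix $N$ has rank $p$ and no zero column, and $N\mathbf 1=0$.*
3. *The derivative of $G^*$ along a tangent $h$ is $\mathbb E_\nu[\psi h]$.*
4. *The map $\theta\mapsto(Q^*,\mathcal Z)$ is a submersion into a manifold of dimension $m-1+(S-1)p$.*

*Proof.* Fix a state $s^\circ$ and write $V_Q(s)=\log\sum_ae^{Q(s,a)}$. The operator
$$(\mathcal TQ)(s,a)=\mathbb E_\theta[r+\gamma V_Q(s')\mid s,a]-\gamma\varepsilon V_Q(s^\circ)$$
contracts the sup norm by $\gamma_0=\gamma(1-\varepsilon)$. Its fixed point solves (1). Conversely, any solution of (1) can be shifted by a constant so that $g=\gamma\varepsilon V^*(s^\circ)$, and it is then the fixed point. Smoothness follows from the implicit function theorem.

Differentiate (1) along $h$, and let $b(s,a)=\mathbb E_\theta[h\delta\mid s,a]$. This gives
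$$b(s,a)=\dot G^*(s,a)+\Big(\dot V^*(s)-\gamma\,\mathbb E_\theta[\dot V^*(s')\mid s,a]+\dot g\Big).\tag{2}$$
The first term lies in $\mathcal C$ and the second in $\mathcal Z$. The perturbations $h=w(s,a)(r-\mathbb E_\theta[r\mid s,a,s'])$ produce every $b$ and leave the law of $s'$ unchanged. Hence $\mathcal C+\mathcal Z=\mathbb R^m$. Since $\dim\mathcal C=p$ and $\dim\mathcal Z\le S$, the sum is direct and $\dim\mathcal Z=S$. Now (2) gives $\dot G^*=Nb=\mathbb E_\nu[\psi h]$.

Clearly $\mathbf 1\in\mathcal Z$. Suppose that $\mathbf e_{s,a}\in\mathcal Z$, with witnesses $U$ and $c$. Take a deterministic policy that avoids $(s,a)$, with transition matrix $P$. Then $U=\gamma PU-c\mathbf 1$. As $P$ has positive entries, $U$ is constant. Then $\mathbf e_{s,a}$ is constant, a contradiction.

For part 4, the reward perturbations above keep $\mathcal Z$ fixed, and by (2) they produce every $\dot Q^*$ modulo constants. Next, $\mathcal Z/\mathbf 1$ is the range of the injective map $U\mapsto U(s)-\gamma\mathbb E_\theta[U(s')\mid s,a]$ from $\mathbb R^S/\mathbf 1$ to $\mathbb R^m/\mathbf 1$. Perturbing the law of $s'$ perturbs this linear map arbitrarily. So its range moves freely in a Grassmannian of dimension $(S-1)(m-S)$. ∎

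### B.2 Proof of Proposition 2.2

All sublayer outputs, writes and logits are bounded, because they are computed from LayerNorm outputs. Hence $z_t=c_t/t$ is bounded.

At a latent position the residual stream has the form $tz+b$ with $b$ bounded, and it is read only through LayerNorm. Write a bar for centering and $\epsilon_{\rm LN}$ for the LayerNorm constant. Up to a fixed affine map,
$$\mathsf{LN}(tz+b)=\frac{\bar z+\bar b/t}{\sqrt{|\bar z+\bar b/t|^2+\epsilon_{\rm LN}/t^2}} .$$
This is smooth in $(z,b,1/t)$ near $1/t=0$ when $\bar z\ne0$. By induction over layers, the write and the logits are $C^2$ in $(z,1/t)$ near the compact set where $z$ is bounded, $1/t=0$ and each centered token has norm at least $\beta$.

Evaluate them at $1/t=0$, subtract $z$ from the write, and cut both off smoothly outside this set. This defines $F$ and, after a log-softmax, $G$. The errors are $O(1/t)$, except on an event of probability $O(t^{-4})$ where they are bounded. So they are $O_4(1/t)$. ∎

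### B.3 Linearization

For fixed $\theta$ and $z$, the policy $e^{G(z)}$ induces a chain $P_z$ on states whose entries are at least $\varepsilon$. Let $\bar F_z(s)$ be the mean of $F(z,x)$ given $s$, and let $f(z)$ be its stationary mean. Put
$$u_z=\sum_{n\ge0}\big(P_z^n\bar F_z-f(z)\big),\qquad \Xi(z,x)=F(z,x)+u_z(s')-u_z(s)-f(z).$$
The stationary law and the fundamental matrix are smooth functions of such a chain. So $f$, $u$ and $\Xi$ are bounded in $C^2$. Under $e^{G(z)}$, the function $\Xi(z,x)$ has mean zero given $s$.

Define $\hat z_j=z_j+u_{z_j}(s_j)/j$ and the bounded martingale differences
$$\xi_j=\Xi(z_j,x_j)-\mathbb E[\Xi(z_j,x_j)\mid\mathcal F_j]=\Xi(z_j,x_j)+O_4(1/j).$$
Substituting into Definition 2.1 gives
$$\hat z_{j+1}=\hat z_j+\frac{f(\hat z_j)+\xi_j}{j+1}+O_4(j^{-2}).\tag{3}$$

**Lemma B.2.** *There are a vector $X^0$ and bounded matrices $\Lambda_j=\Lambda_{j,t}$, all $\mathcal F_{t_0}$-measurable, such that $\|X_t-X^0\|_4=O(1)$ and*
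$$X_t=X^0+\frac1{\sqrt t}\sum_{j=t_0}^{t-1}\Lambda_j\xi_j+O_2(t^{-1/2}).$$
*If $M\le2$, then $|\Lambda_j-DG(z_j)|\le C(M-1)+O_4(t^{-1/2})$, with $C$ independent of $M$.*

*Proof.* Let $\zeta_{t_0}=\hat z_{t_0}$ and $\zeta_{j+1}=\zeta_j+f(\zeta_j)/(j+1)$. Put $y_j=\hat z_j-\zeta_j$. The step sizes in the block sum to at most $\log M$. So (3), Burkholder's inequality and Gronwall's inequality give $\|y_j\|_4=O(t^{-1/2})$. Taylor expansion then gives
$$y_{j+1}=\Big(I+\frac{Df(\zeta_j)}{j+1}\Big)y_j+\frac{\xi_j}{j+1}+O_2(t^{-2}).$$
Unroll this recursion and expand $G$ at $\zeta_t$. The claim holds with
$$X^0=\sqrt t\,(G(\zeta_t)-G^*),\qquad \Lambda_j=\frac t{j+1}\,DG(\zeta_t)\prod_{i=j+1}^{t-1}\Big(I+\frac{Df(\zeta_i)}{i+1}\Big),$$
where later factors stand on the left. The last assertion follows from this formula and $|\zeta_t-\zeta_j|=O(\log M)$. ∎

### B.4 Regret as Squared Error

**Lemma B.3.**

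1. *We have $\|X_t\|_2^2\le C(\rho_t+1/t)$, with $C$ independent of $M$.*
2. *For $t_0\le j\le t$, let $\Delta_j$ be the total variation distance between $\nu$ and the law of $x_j$ given $\mathcal F_{j-\ell}$. Then $\Delta_j\le C|G(z_{j-\ell})-G^*|+O_4(\ell^2/t)$.*
3. *If $E\in\mathcal F_{t-\ell}$ and $\|\mathbb 1_EX_t\|_4=O(t^{1/8})$, then $2t\,\mathbb E[\mathbb 1_E\mathrm{KL}_t]=\mathbb E[\mathbb 1_E|X_t|_\mu^2]+o(1)$.*

*Proof.* For part 1, each value of $s_t$ has probability at least $\varepsilon$ given $\mathcal F_{t-1}$. Both $\log\pi_t$ and $G(z_t)$ equal $G(z_{t-1})+O_4(1/t)$. Since log-probabilities are bounded, Pinsker's inequality gives the claim.

For part 2, couple steps $j-\ell,\dots,j$ with the frozen policy $e^{G(z_{j-\ell})}$. Each step fails with conditional probability $O_4(\ell/t)$. The frozen chain ends within $(1-\varepsilon)^\ell\le1/t$ of its stationary law, and that law is Lipschitz in the policy.

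For part 3, let $X'=\sqrt t(G(z_{t-\ell})-G^*)$. Both $X_t$ and $\sqrt t(\log\pi_t-G^*)$ equal $X'+O_4(\ell/\sqrt t)$. For $v=\log\pi-\log\pi^*$ we have
$$\mathrm{KL}(\pi\|\pi^*)=\sum\pi^*(ve^v-e^v+1)=\tfrac12\sum\pi^*v^2+O(|v|^3).$$
The cubic term contributes $O(t^{3/8-1/2})$. So the left side of the claim is
$$\mathbb E\Big[\mathbb 1_E\sum_a\pi^*(a\mid s_t)X'(s_t,a)^2\Big]+o(1).$$
Condition on $\mathcal F_{t-\ell}$ and replace the law of $s_t$ by the stationary one. By part 2, this costs $O(\mathbb E[\mathbb 1_E|X'|^2\Delta_t])=O(t^{-1/8})$. ∎

### B.5 Integration by Parts

**Lemma B.4.** *Let $h$ be a tangent function that may depend on $\theta$ and on the history before time $t$. Suppose it is $C^1$ in $\theta$, with uniformly bounded values and derivatives. Then*
$$\mathbb E\Big[X_t\cdot\frac1{\sqrt t}\sum_{j<t}h(x_j)\Big]=\mathbb E\,\mathbb E_\nu[\psi h]+O\big(\|X_t\|_2/\sqrt t\big).$$

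*Proof.* Fix a history $\omega$, let $P_\theta(\omega)$ be its probability, and let $v$ be the vector field $\theta h$. The agent sees only the history. So $z_t(\omega)$ does not depend on $\theta$, and $\partial_v\log P_\theta(\omega)=\sum_{j<t}h(x_j)$.

For each coordinate $i$, the divergence of $\varpi P_\theta(\omega)(G(z_t)-G^*)_i\,v$ integrates to zero. Summing over $\omega$ gives
$$\mathbb E\Big[(G(z_t)-G^*)\Big(\sum_{j<t}h(x_j)+\mathrm{div}\,v+\partial_v\log\varpi\Big)\Big]=\mathbb E\,\partial_vG^* .$$
Now apply Lemma B.1(3) and Cauchy–Schwarz. ∎

## C Proofs for Temporal-Difference Errors

Times $t<\log^2T$ have weight $o(1)$ in $\langle\cdot\rangle_T$. We therefore take $\log^2T\le t\le T$, and all $o(1)$ terms are uniform in this range. Lemma B.3 and Cauchy–Schwarz give, for every fixed $M$,
$$\frac1t\sum_{j=t_0}^{t}\mathbb E\Delta_j=O\big(\sqrt{\log T/t}+\ell^2/t\big)=o(1).\tag{4}$$
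Since $\mathbb E|\Psi_t|_\mu^2=t^{-1}\sum_{j<t}\mathbb E|\psi(x_j)|_\mu^2$ and $M$ is arbitrary, it follows that
$$\mathbb E|\Psi_t|_\mu^2=2\kappa+o(1).\tag{5}$$

### C.1 Proof of Theorem 3.1(1)

Fix $\alpha>0$ and $M>1$. Let $E=\{|X^0|\le t^{1/8}\}\in\mathcal F_{t_0}$. By Lemmas B.2 and B.3(1), $\Pr(E^c)\le C(1+\rho_t)t^{-1/4}$. We bound
$$Y=\mathbb E\big[\mathbb 1_E|\alpha X_t-\Psi_t|_\mu^2\big]$$
from both sides.

**Upper bound.** Apply coordinate $i$ of Lemma B.4 with $h=\mu_i\psi_i$, and sum over $i$. This gives
$$\mathbb E\langle X_t,\Psi_t\rangle_\mu=2\kappa+o(1)(1+\rho_t).$$
The event $E^c$ contributes at most $\|X_t\|_2\|\Psi_t\|_4\Pr(E^c)^{1/4}=o(1)(1+\rho_t)$ to this expectation. Together with Lemma B.3(3) and (5), we get
$$Y\le2\alpha^2\rho_t-4\alpha\kappa+2\kappa+o(1)(1+\rho_t).$$

**Lower bound.** By Lemma B.2, $\alpha X_t-\Psi_t$ is the sum of three terms:

- an $\mathcal F_{t_0}$-measurable vector;
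- the martingale $t^{-1/2}\sum_{j=t_0}^{t-1}(\alpha\Lambda_j\xi_j-\psi(x_j))$;
- a remainder $O_2(t^{-1/2})$.

On $E$ the first two have $L^2$ norm $O(t^{1/8})$, so the remainder changes $Y$ by $o(1)$. By orthogonality of martingale differences,
$$Y\ge\frac1t\sum_{j=t_0}^{t-1}\mathbb E\big[\mathbb 1_E|\alpha\Lambda_j\xi_j-\psi(x_j)|_\mu^2\big]-o(1).$$
The summands are bounded, so removing $\mathbb 1_E$ costs $O(\Pr(E^c))$. The first $\ell$ summands are negligible. In the others, replace $\xi_j$ by $\Xi(z_{j-\ell},x_j)$, condition on $\mathcal F_{j-\ell}$ and use (4). Then replace $z_{j-\ell}$ by $z_j$. Each replacement costs $O(\ell/t)$.

Combining the two bounds gives
$$\frac1t\sum_{j=t_0}^{t-1}\mathbb E\big\|\alpha\Lambda_j\Xi(z_j,\cdot)-\psi\big\|_\theta^2\le2\alpha^2\rho_t-4\alpha\kappa+2\kappa+o(1)(1+\rho_t).\tag{6}$$

**Averaging.** The function $\Xi$ differs from $F$ by intercepts. So each summand on the left is at least $\mathbb E\,\mathcal E(z_j,\theta)$. For any bounded sequence, exchanging the sums gives
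$$\Big\langle\frac1t\sum_{j=t_0}^{t-1}a_j\Big\rangle_T=\Big(1-\frac1M\Big)\langle a_t\rangle_T+o(1).\tag{7}$$
Take $\alpha=1/B$ and use $\langle\rho_t\rangle_T\le B\kappa$. Then
$$(1-1/M)\,\langle\mathbb E\,\mathcal E(z_t,\theta)\rangle_T\le2\kappa(1-1/B)+o(1).$$
Letting $M\to\infty$ proves the claim. ∎

### C.2 Proof of Theorem 3.1(2)

Fix a coordinate $i$ and $\lambda>0$. Consider the ridge regression
$$\mathcal E_{i,\lambda}(z,\theta)=\min_{w,b,u}\ \mathbb E_\nu\big(\psi_i(x)-w^\top F(z,x)-b(s,a)-u(s')\big)^2+\lambda|w|^2 .$$
Its value is continuous in $z$, and $\mathcal E\le\sum_i\mathcal E_{i,\lambda}$.

Let $w$ be the minimizer at $(z_{t_0},\theta)$ and let $h$ be the residual. The normal equations say that $h$ is orthogonal in $L^2(\nu)$ to all functions of $(s,a)$ and all functions of $s'$, and that
$$\mathbb E_\nu[F(z_{t_0},\cdot)h]=\lambda w,\qquad \mathbb E_\nu[\psi_ih]=\mathcal E_{i,\lambda}(z_{t_0},\theta).$$
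In particular, $h$ is tangent. Comparison with the zero probe shows that $h$ is bounded independently of $\lambda$ and that $|\lambda w|=O(\sqrt\lambda)$. For fixed $\lambda$, the residual is smooth in $\theta$ with bounded derivatives.

Lemma B.4 now gives
$$\mathbb E\,\mathcal E_{i,\lambda}(z_{t_0},\theta)=\mathbb E\Big[X_{t,i}\cdot\frac1{\sqrt t}\sum_{j<t}h(x_j)\Big]+o(1)(1+\rho_t).$$
We split the sum at $t_0$.

**Early terms.** Since $h$ is tangent, $\sum_{j<t_0}h(x_j)$ is the inner product of the bounded table $h$ with the martingale
$$\sum_{j<t_0}\big(\mathbf e_{x_j}-\mathbb E_\theta[\mathbf e_x\mid s_j,a_j]\big).$$
So its $L^2$ norm is $O(\sqrt{t/M})$, although $h$ depends on these transitions. The early terms contribute at most $C\sqrt{(1+\rho_t)/M}$, with $C$ independent of $M$ and $\lambda$.

**Late terms.** For $j\ge t_0$, the variables $h(x_j)$ are martingale differences. By Lemma B.2 they contribute
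$$\frac1t\sum_{j=t_0}^{t-1}\mathbb E[(\Lambda_j\xi_j)_i\,h(x_j)]+o(1).$$
As in Section C.1, we may replace $\xi_jh(x_j)$ by
$$\mathbb E_\nu[\Xi(z_j,\cdot)h]=\mathbb E_\nu[F(z_j,\cdot)h]=\lambda w+O(|z_j-z_{t_0}|).$$

Altogether, with $C_M$ independent of $\lambda$,
$$\mathbb E\,\mathcal E_{i,\lambda}(z_{t_0},\theta)\le C\sqrt{\frac{1+\rho_t}M}+C_M\Big(\sqrt\lambda+\max_{t_0\le j\le t}\mathbb E|z_j-z_{t_0}|\Big)+o(1)(1+\rho_t).\tag{8}$$
Take $M$ to be an integer, so that $\langle a_{\lceil t/M\rceil}\rangle_T=\langle a_t\rangle_T+o(1)$ for bounded $a$. Average (8), use Jensen's inequality and sum over $i$. Let $T\to\infty$, then $\lambda\to0$, then $M\to\infty$. This gives $\langle\mathbb E\,\mathcal E(z_t,\theta)\rangle_T\to0$. ∎

## D Proofs for the $Q$-Table

**Lemma D.1.** *Let $\mathcal I\subseteq\mathbb R^m\otimes\mathbb R^n$ have dimension at most $d$, and let $k=\lfloor d/p\rfloor$. Call $v\in\mathbb R^n$ $\epsilon$-admissible if some $p$-dimensional subspace $W\subseteq\mathbb R^m$ satisfies $\mathrm{dist}(w\otimes v,\mathcal I)\le\epsilon|w|$ for all $w\in W$. There is a subspace $K$ of dimension at most $k$ such that, for every $\epsilon\ge0$, each $\epsilon$-admissible vector lies within $(k+1)\epsilon$ of $K$.*

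*Proof.* We may assume $k<n$. By scaling, it suffices to treat $\epsilon=1$.

For $R\ge1$, the $1$-admissible vectors of norm at most $R$ form a compact set that contains the unit ball. Choose $v_1,\dots,v_k$ in this set that span the largest volume, and let $K_R$ be their span.

Let $v_0$ be a member of the set at distance $\tau>0$ from $K_R$. By maximality of the volume, each of $v_0,\dots,v_k$ is at distance at least $\tau$ from the span of the others. Let $W_j$ witness the admissibility of $v_j$. For $w_j\in W_j$ and $H=\sum_jw_j\otimes v_j$, we get
$$|H|\ge\tau\max_j|w_j|,\qquad \mathrm{dist}(H,\mathcal I)\le(k+1)\max_j|w_j|.$$
These tensors form a space of dimension $(k+1)p>d$. Some nonzero $H$ is therefore orthogonal to $\mathcal I$, and the two inequalities give $\tau\le k+1$. Take $K$ to be a limit point of $K_R$ as $R\to\infty$. ∎

**Proof of Theorem 4.1.** Regard a function of $x$ as an $m\times n$ matrix, where $n=|\mathcal R|S$. Let $\Pi$ center its rows and its columns. Then $\Pi$ removes all intercepts. Let $\mathcal I$ be the span of the $d$ matrices $\Pi F_j(z,\cdot)$, and take $K$ from Lemma D.1.

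Put $\Gamma=N\,\mathrm{diag}(\mu)^{-1}$ and $v(r,s')=r+\gamma V^*(s')$. Bars denote centered vectors. For $y\in\mathbb R^m$ and $w=\Gamma^\top y$,
$$\Pi(y^\top\psi)=\bar w\otimes\bar v.\tag{9}$$
Since $\Gamma\mu=N\mathbf 1=0$, no nonzero such $w$ is constant. So $y\mapsto\bar w$ has rank $p$. By compactness of $\Theta$, each $\bar w$ in its range has a preimage with $|y|\le C|\bar w|$.

Apply $y^\top$ and $\Pi$ to the residual that defines $\mathcal E$. As $\mu$ and $\nu$ are bounded below, this shows that $\bar v$ is $C\sqrt{\mathcal E}$-admissible. Hence $\mathrm{dist}(\bar v,K)\le nC\sqrt{\mathcal E}$, where we take $K=\mathbb R^n$ if $k\ge n$.

Fix a linear map $\phi:\mathbb R^n\to\mathbb R\times(\mathbb R^S/\mathbf 1)$ that sends the centering of $\alpha r+\gamma U(s')$ to $(\alpha,U)$. Define
$$\mathcal V(z)=\{U:(1,U)\in\phi(K)\}.$$
This set is empty or affine of dimension at most $k-1$. Some $(\alpha,U)\in\phi(K)$ lies within $O(\sqrt{\mathcal E})$ of $(1,V^*)$. If $\mathcal E$ is below a small constant, then $U/\alpha\in\mathcal V(z)$ lies within $O(\sqrt{\mathcal E})$ of $V^*$. Otherwise the claim holds by taking $C_0$ large. ∎

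**Proof of Theorem 4.2.** Since $\langle\rho_t\rangle_T=O(1)$, the numbers $\rho_t$ are bounded along a sequence $t\to\infty$. Lemma B.3(1) then gives $G(z_\infty)=G^*$ almost surely. Along the same sequence, (8) with $T=t$ gives
$$\mathbb E\,\mathcal E_{i,\lambda}(z_\infty,\theta)\le C/\sqrt M+C_M\sqrt\lambda .$$
Let $\lambda\to0$ and then $M\to\infty$. This proves part 1.

If $d<2p$, each $\mathcal V(z)$ has at most one point. Call it $\widehat V(z)$, with any default value when it is absent, and put $\widehat Q=G+\widehat V$. Part 2 follows from part 1 and Theorem 4.1.

For part 3 we may assume $d<2p$, because $2p\ge m$. Let $\mathcal P_j$ be the set of pairs $(z,\theta)$ such that $G(z)=G^*$ and $\mathcal E(z,\theta)=0$ is attained with $|\Lambda|\le j$. Almost surely $(z_\infty,\theta)$ lies in some $\mathcal P_j$.

For $(z,\theta),(z',\theta')\in\mathcal P_j$, reusing the second probe gives $\mathcal E(z,\theta')\le Cj^2|z-z'|^2$. By Theorem 4.1, $Q^*$ is a Lipschitz function of $z$ on $\mathcal P_j$. So $Q^*$ lies almost surely in a fixed set of Hausdorff dimension at most $d$. By Lemma B.1(4), its law has a density on $\mathbb R^m/\mathbf 1$. Therefore $d\ge m-1$. ∎

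## E Proofs for Model-Free and Model-Based Latent Contexts

### E.1 Proof of Theorem 5.1

Use (6) with $\alpha=1$ and $M\le2$. Its right side has time average $o(1)$. Apply $\Pi$ on the left, and replace $\Lambda_j$ by $DG(z_j)$ using Lemma B.2. By (7),
$$\big\langle\mathbb E\,|DG(z_t)\,\Pi F(z_t,\cdot)-\Pi\psi|^2\big\rangle_T\le C(M-1)^2+o(1).$$
Define
$$\mathcal J(\theta)=(G^*,\Pi\psi),\qquad \widehat{\mathcal J}(z)=\big(G(z),\,DG(z)\,\Pi F(z,\cdot)\big).$$
The map $\widehat{\mathcal J}$ is Lipschitz and does not depend on $\theta$. Letting $M\downarrow1$ and using Lemma B.3(1), we get
$$\big\langle\mathbb E|\widehat{\mathcal J}(z_t)-\mathcal J(\theta)|^2\big\rangle_T\to0.\tag{10}$$

We next recover $(Q^*,N)$ from $\mathcal J(\theta)$. By (9), $\Pi\psi=\bar\Gamma\otimes\bar v$, where $\bar\Gamma$ is $\Gamma$ with centered rows.

1. Subtracting the entries for two rewards at the same $s'$ gives $\bar\Gamma$. This yields $\bar v$, and hence $V^*$ and $Q^*$.
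2. Take a nonzero $b\in\mathcal C$ supported on one state $s$. The vector $\mathrm{diag}(\mu)b$ sums to zero, so $\bar\Gamma\,\mathrm{diag}(\mu)b=Nb=b$. Since $\pi^*$ is known, this determines the stationary mass of $s$. We thus obtain $\mu$.
3. From $\Gamma\mu=0$ we get $\Gamma=\bar\Gamma-(\bar\Gamma\mu)\mathbf 1^\top$, and then $N=\Gamma\,\mathrm{diag}(\mu)$.

Each step is locally Lipschitz on the compact set $\mathcal J(\Theta)$. So the decoder is Lipschitz there and has a Lipschitz extension. Composing it with $\widehat{\mathcal J}$ gives $\widehat N$.

By (10), $\mathcal J(\theta)$ lies almost surely in the compact set $\widehat{\mathcal J}(\{|z|\le L\})$. Hence $(Q^*,\ker N)$ lies almost surely in a set of Hausdorff dimension at most $d$. As $\ker N=\mathcal Z$, Lemma B.1(4) gives
$$d\ge m-1+(S-1)p=Sp+S-1>S^2(A-1).\qquad∎$$

### E.2 Proof of Theorem 5.2

**Soft $Q$-learning.** Normalize $Q^*$ as the fixed point of $\mathcal T$. Let $\chi$ be smooth, bounded, $1$-Lipschitz and equal to the identity near all values of $V^*$. Replacing $V_Q$ by $\chi(V_Q)$ in $\mathcal T$ preserves its fixed point and its contraction factor. For a large constant $c$, start at zero and update the visited entry by
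$$Q(s,a)\leftarrow Q(s,a)+\frac c{t+c}\Big(r+\gamma\chi(V_Q(s'))-\gamma\varepsilon\chi(V_Q(s^\circ))-Q(s,a)\Big).$$
Act by the softmax of $Q$. The iterates stay in a box that does not depend on $c$. After a cut-off outside a neighborhood of this box, the agent is regular.

Let $y_t$ be the $Q$-block of $\hat z_t$ minus $Q^*$. Equation (3) becomes
$$y_{t+1}=y_t+\frac{cD_t\big(\mathcal T(Q^*+y_t)-Q^*-y_t\big)+\xi_t}{t+1}+O_4(t^{-2}).\tag{11}$$
Here $D_t$ is the diagonal matrix of stationary pair probabilities of the current policy. Its entries are at least some $\mu_0>0$, and $|\xi_t|\le Cc$. In this proof, $\mu_0$ and constants written $C$ do not depend on $c$.

Choose an even $n$ with $\gamma_0^n\le\mu_0(1-\gamma_0)/2$. For every $y$,
$$\sum_iD_{t,ii}\,|y_i|^{n-1}\big(\gamma_0|y|_\infty-|y_i|\big)\le\big(\gamma_0^n-\mu_0(1-\gamma_0)\big)|y|_\infty^n\le-\sigma|y|_n^n,$$
where $\sigma=\mu_0(1-\gamma_0)/(2m)$. The first inequality bounds the positive terms by $\gamma_0^n|y|_\infty^n$ in total and keeps the negative term of the largest coordinate. So the drift in (11) contracts the $\ell_n$ norm at rate $c\sigma$.

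Put $H_t=\mathbb E|y_t|_n^4$. Taylor expansion and Hölder's inequality give, for large $t$,
$$H_{t+1}\le\Big(1-\frac{4c\sigma}{t+1}\Big)H_t+\frac{Cc^2H_t^{1/2}}{t^2}+O\big(H_t^{3/4}t^{-2}+t^{-4}\big).$$
By Young's inequality,
$$H_{t+1}\le\Big(1-\frac{3c\sigma}{t+1}\Big)H_t+\frac{Cc^3}{t^3}+O(t^{-4}).$$
For $c\sigma\ge1$ it follows that
$$\limsup_t\sqrt t\,\|y_t\|_4\le C\sqrt c.\tag{12}$$
So the state converges and $\rho_t=O(1)$. This proves part 1.

**Averaging.** Add a second table with $\bar Q\leftarrow\bar Q+(Q-\bar Q)/(t+c)$, and act by its softmax. The bound (12) still holds, since it used the policy only through $\mu_0$. Put $\bar y_t=t^{-1}\sum_{j<t}y_j$. Then
$$\bar Q_t-Q^*=\bar y_t+O_4(\log t/t)=O_4(t^{-1/2}).$$

Let $J=\mathrm{diag}(\mu)(I-D\mathcal T(Q^*))$. The drift in (11) is $-cJy_t+O_2(1/t)$. Also, $\xi_t-c\,\delta(x_t)\mathbf e_{s_t,a_t}$ is a martingale difference of size $O_2(t^{-1/2})$. Multiply (11) by $t+1$ and sum by parts:
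$$(cJ-I)\,\bar y_t=\frac ct\sum_{j<t}\delta(x_j)\,\mathbf e_{s_j,a_j}-y_t+O_2\Big(\frac{\log t}t\Big).$$
By (2), the derivative of the log-softmax at $Q^*$ maps $\delta(x)J^{-1}\mathbf e_{s,a}$ to $\psi(x)$. With (12), this gives $\limsup_t\|X_t-\Psi_t\|_2\le C/\sqrt c$ for large $c$. Lemma B.3(3) and (5) then give $\limsup_t\rho_t\le\kappa+C/\sqrt c$. This proves part 2.

**Counting.** Let $z_t=t^{-1}\sum_{j<t}\mathbf e_{x_j}$, and let $\hat\theta$ be the table of empirical conditional frequencies. Use the logits $G^*(\hat\theta)$ times a smooth cut-off. The cut-off equals one when $\hat\theta$ is near $\Theta$ and every pair has frequency at least $\beta$.

The logits are bounded independently of $\beta$, so each pair is visited with conditional probability bounded below. For small $\beta$, Azuma's inequality shows that the cut-off equals one outside an event of exponentially small probability. Burkholder's inequality then gives $\|X_t\|_4=O(1)$.

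By Lemma B.3(2), the pair frequencies converge to $\mu$ in probability. Taylor expansion with Lemma B.1(3) gives $X_t-\Psi_t\to0$ in probability, and hence in $L^2$. So $\rho_t\to\kappa$ by Lemma B.3(3) and (5). This proves part 3.

**Transformers.** The first two agents have the form $z_{t+1}=z_t+F(z_t,x_t)/(t+c)$. Store the latent $(t+c-1)(z_t,1)$, whose last coordinate is a clock. The required write is $(z_t+F(z_t,x_t),1)$.

Use the latent token and one query token, which names a state or a transition. Work in the zero-sum subspace of the residual stream, with $\epsilon_{\rm LN}>0$. There, LayerNorm preserves directions and is a homeomorphism onto an open ball. A uniform attention head copies the normalized latent into unused coordinates of the query token. The MLP input then ranges over a compact set, and it determines both $z_t$ and the query continuously.

One hidden layer with a continuous nonpolynomial activation approximates any continuous map uniformly on a compact set (Leshno et al., 1993). The MLP can therefore set the final residual stream so that linear read-outs of its LayerNorm give the write and the logits within $1/T$.

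Define the agent's state as the latent divided by its clock. For $t\le T$, the approximation adds $O(1/T)$ to $e_t$ and $e_t'$. The exact updates never increase the sup-norm distance to the box, so the state stays within $O(\log T/T)$ of it. The agent is thus regular with a constant independent of $T$. The proofs of parts 1 and 2 already allow these errors through (11), so the same regret bounds hold. ∎
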